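# Exact convexity thresholds for probability constraints with Dirichlet, signed gamma and Wishart data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the safety levels $p$ at which the constraint $\mathbb P[\langle x,\eta\rangle\le0]\ge p$ defines a convex subset of $\mathbb R^n$, $n\ge3$, when $\eta$ is a Dirichlet vector or has independent gamma components. If some shape parameter is at most $1$, no $p\in(0,1)$ works. Otherwise the set is convex exactly from a threshold on, and this threshold is the largest of those of the three-component subvectors. If all shapes are at least $a>1$, it is at most $\mathbb P[\mathrm{Beta}(a,2a)\ge(a-1)/(3a)]$ in every dimension, with equality when three shapes equal $a$. A version with sign restrictions on $x$ allows smaller shapes. We deduce sharp convexity results for chi-squared coefficients with weights of both signs and for indefinite linear forms of Wishart matrices, both with at least three degrees of freedom. We also decide when a Dirichlet posterior has a smallest safe ambiguity set.

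## 1 Introduction

A random vector $\eta\in\mathbb R^n$ and a safety level $p\in(0,1)$ define the linear probability constraint
$$\mathbb P[\langle x,\eta\rangle\le q]\ge p. \tag{1}$$
Van Ackooij and Malick [18] proved that a large class of probability functions is twice continuously differentiable, with a view to second-order optimization methods. Their first example is (1) with independent chi-squared coefficients, $x>0$ and $q>0$. Whether such methods find global solutions depends on the sign of the Hessian, that is, on the convexity of the feasible set.

The set of all $(x,q)$ satisfying (1) is convex for $p\ge1/2$ when $\eta$ is Gaussian [10], or more generally log-concave and centrally symmetric [13, 11, 1]. Symmetry is essential to these results. Prékopa's theorem [15] does not apply, since $\langle x,\eta\rangle$ is not jointly convex. The theory of eventual convexity [9, 19, 12] provides sufficient thresholds for various models, which may deteriorate with the dimension. Skewed generalized hyperbolic laws are treated in [21], and the tail curvature of quantile surfaces in [6]. For nonnegative combinations of identically distributed gamma variables, [2, 16] prove Schur concavity, a first-order property, and [17] finds extremal probabilities in the chi-squared case. To our knowledge, no exact convexity threshold is known for Dirichlet coefficients, or for gamma coefficients with weights of both signs.

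In this work we treat these asymmetric laws for all shapes and in every dimension $n\geq 3$. We show that convexity is decided by three coordinates at a time, and we compute the worst threshold in terms of the smallest shape. In the example of [18], with the signs of $x$ and $q$ left free, (1) is convex for all $p\ge626/729\approx0.859$ once every coefficient has at least three degrees of freedom. Neither number can be lowered.

The proof lowers $p$ until the curvature of the feasible set first vanishes. At such a point some third derivatives vanish too. A differential equation for the gradient then shows that the first degeneracy already occurs with three nonzero weights.

Section 2 states the results, section 3 proves them, and section 4 gives examples and extensions.

## 2 Convexity under conditions on the shapes

Let $n\ge3$ and let $\eta_1,\dots,\eta_n$ be independent gamma variables with unit scale and shapes $\alpha_j>0$. Put $A=\sum_j\alpha_j$. The vector $\omega=\eta/\sum_j\eta_j$ has the Dirichlet law with parameter $\alpha$, and
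$$\varphi(x):=\mathbb P[\langle x,\eta\rangle\le0]=\mathbb P[\langle x,\omega\rangle\le0].$$
A nonzero right-hand side is recovered in section 4.

We fix a nonempty set $F\subset\{1,\dots,n\}$ of *free* indices, and for $p\in(0,1)$ we study
$$M(p)=\{x\in C:\varphi(x)\ge p\},\qquad C=\{x\in\mathbb R^n:x_j\ge0\text{ for }j\notin F\}.$$
The main case is $C=\mathbb R^n$.

**Assumption 1** For every $j\in F$: (i) $\alpha_j>1$; (ii) $\alpha_j+\alpha_k>2$ for all $k\ne j$.

Condition (i) turns out to be necessary. Condition (ii) makes $\varphi$ twice continuously differentiable, and it follows from (i) when $C=\mathbb R^n$. The sign-restricted cases in which only (ii) fails are not treated here.

**Theorem 1 (Three coordinates decide)**

(i) *If $\alpha_j\le1$ for some $j\in F$, then $M(p)$ is nonconvex for every $p\in(0,1)$.*

(ii) *Under Assumption 1, there is $p^*\in(0,1)$ such that $M(p)$ is convex if and only if $p\ge p^*$. Moreover*
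$$p^*=\max\{p^*_I:\ |I|=3,\ I\cap F\neq\emptyset\},$$
*where $p^*_I$ is the threshold of $(\eta_j)_{j\in I}$ with free indices $I\cap F$. If $x\in C$ and $p^*<\varphi(x)<1$, then $h^T\nabla^2\varphi(x)h<0$ for all $h\perp\nabla\varphi(x)$ with $h\notin\mathbb Rx$.*

We do not have a closed form for $p^*_I$ with general shapes, but the worst case is explicit. Set
$$\pi(a,a')=\mathbb P\Big[\mathrm{Beta}(a,2a')\ge\frac{a-1}{a+2a'}\Big],\qquad\pi(a)=\pi(a,a).$$

**Theorem 2 (Sharp dimension-free threshold)** *Let $0<a'\le a$ and $a+a'>2$. If $\alpha_j\ge a$ for $j\in F$ and $\alpha_j\ge a'$ for all $j$, then $p^*\le\pi(a,a')$. Equality holds if one free index has shape $a$ and two other indices have shape $a'$.*

For instance $\pi(3/2)=626/729$ and $\pi(2)=2(5/6)^5\approx0.804$. As $a\to\infty$, $\pi(a)$ tends to the Gaussian threshold $1/2$.

## 3 Proof of the convexity theorems

Assumption 1 is in force unless stated otherwise. We call $\varphi(x)$ the *level* of $x$. The function $\varphi$ is continuous away from the origin, and the points of $C$ with level in $(0,1)$ form the set
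$$\Omega=\{x\in C:\min_jx_j<0<\max_jx_j\}.$$

Several ingredients are classical. Adding an exponential variable and invoking unimodality is the method of [17, 16]. The divided differences below express the Euler–Poisson equations for Dirichlet averages [4]. Following a parameter until convexity first degenerates is familiar from elliptic equations [3].

### 3.1 A differential equation for the gradient

For $x\in\Omega$, the characteristic function of $\langle x,\eta\rangle$ is $\hat f(\theta)=\prod_j(1-i\theta x_j)^{-\alpha_j}$. It is $O(|\theta|^{-r})$ for some $r>2$, uniformly near $(x,\alpha)$. The density $f$ is therefore $C^1$ with bounded derivative, and it is positive. For $y\in\mathbb R$ define
$$D(x;y)=\int_0^\infty f(-ys)e^{-s}\,ds=\frac1{2\pi}\int_{\mathbb R}\frac{\hat f(\theta)}{1-i\theta y}\,d\theta,\qquad b(x;y)=\frac{D(x;y)}{(A-1)D(x;0)}. \tag{2}$$
We often omit $x$. Primes denote derivatives in $y$, and $b[y,z]=(b(y)-b(z))/(y-z)$, with $b[y,y]=b'(y)$. We put $b_j=b_j(x)=b(x;x_j)$ and add the fictitious index
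$$x_0=0,\qquad\alpha_0=1-A,\qquad b_0=1/(A-1).$$
Sums run from $1$ to $n$ unless indicated.

**Lemma 1 (Derivatives)** *Near $\Omega$, $\varphi$ is $C^2$ and $D$ is $C^1$ in $(x,y)$. Where no coordinate of $x$ vanishes, both are $C^\infty$ in $(x,\alpha)$ with derivatives continuous in $y$, and $D$ is jointly $C^\infty$ for $y\neq0$. Moreover*
$$\partial_j\varphi=-\alpha_jD(x_j),\qquad\partial_jD(y)=\alpha_jD[x_j,y],\qquad\frac{\partial\varphi}{\partial\alpha_j}=-\int_0^{x_j}D(y)\,dy, \tag{3}$$
$$\sum_j\alpha_jx_jb_j=0,\qquad\sum_j\alpha_jb_j=1,\qquad yb'(y)+b(y)+\sum_j\alpha_jx_jb[x_j,y]=0, \tag{4}$$
$$b'(y)=-\sum_{j=0}^n\alpha_j\,b[x_j,y]. \tag{5}$$

*Proof* Differentiate (2) and the inversion formula $\varphi=\frac12-\frac1\pi\int_0^\infty\theta^{-1}\operatorname{Im}\hat f(\theta)\,d\theta$ under the integral sign. A derivative in $x_j$ multiplies $\hat f$ by $i\theta\alpha_j/(1-i\theta x_j)$, which is $O(|\theta|)$ and is bounded if $x_j\ne0$. Derivatives in $y$ behave likewise. A derivative in $\alpha_j$ multiplies $\hat f$ by $\int_0^{x_j}i\theta(1-i\theta y)^{-1}dy$, which grows logarithmically. This gives the regularity and (3).

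The first and third identities in (4) are Euler's identities for $\varphi$, homogeneous of degree $0$, and for $D$, homogeneous of degree $-1$ in $(x,y)$. The third can be written
$$y\Big(b'(y)+\sum_j\alpha_jb[x_j,y]\Big)=(A-1)b(y)-\sum_j\alpha_jb_j.$$
Setting $y=0$ gives the second. Dividing by $y$ gives (5), which extends to $y=0$ by continuity. ∎

Let $Q(x)$ be the $p$-quantile of $\langle x,\omega\rangle$. Near a point of $\Omega$ of level $p$, it solves $\varphi(x-Q(x)\mathbf 1)=p$, so
$$\partial_jQ(x)=\alpha_j\,b_j(x-Q(x)\mathbf 1). \tag{6}$$
At a point $x\in\Omega$ of level $p$, call $h$ *tangent* if $\sum_j\alpha_jb_jh_j=0$. Dots denote derivatives at $\varepsilon=0$ along $x+\varepsilon h$, with $y$ fixed. For tangent $h$, (3) and (6) give
$$(\nabla^2Q\,h)_j=\alpha_j\big(\dot b(x_j)+b'(x_j)h_j\big), \tag{7}$$
$$H_x(h):=h^T\nabla^2Q\,h=\sum_j\alpha_jb'(x_j)h_j^2+\sum_{j,k}\alpha_j\alpha_kb[x_j,x_k]h_jh_k. \tag{8}$$
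This is a positive multiple of $-h^T\nabla^2\varphi\,h$. Since $\nabla^2Q(x)$ annihilates $x$ and $\mathbf 1$, it is positive semidefinite exactly when $H_x\ge0$ on tangent vectors.

We write $e_{jk}=e_j/\alpha_j-e_k/\alpha_k$. If $x_j=x_k$, then $h=e_{jk}$ is tangent, and
$$\dot b\equiv0,\qquad H_x(e_{jk})=(\alpha_j^{-1}+\alpha_k^{-1})\,b'(x_j). \tag{9}$$
When studying a point $x\in\Omega$, we relabel the indices so that $x_1\ge\dots\ge x_n$. Then $x_1>0>x_n$ and $n\in F$.

**Lemma 2 (Shape of $b$)** *Let $x\in\Omega$.*

(i) *There is $y^*$ such that $b'>0$ on $(-\infty,y^*)\setminus\{0\}$ and $b'<0$ on $(y^*,\infty)\setminus\{0\}$. If $y^*\ne0$, then $b''(y^*)<0$.*

(ii) *If $b[x_1,x_2]\ge0$, then either $x_2<y^*$ or $x_1=x_2=y^*$. If also $x_2\ge0$, then $b'(0)>0$.*

*Proof* A linear combination of independent gamma variables is self-decomposable, and every self-decomposable law is unimodal [20]. We have $D'(y)=-\int_0^\infty sf'(-ys)e^{-s}ds$. If $0$ is a mode of $f$, then (i) holds with $y^*=0$.

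Otherwise, by reflection, we may suppose that $-z_0<0$ is a mode. Then $D'>0$ on $(-\infty,0)$, while for $y>0$
$$y^2e^{z_0/y}D'(y)=-\int_0^\infty zf'(-z)\,e^{(z_0-z)/y}\,dz.$$
As a function of $1/y$, the right-hand side has a positive derivative, because $-f'(-z)(z_0-z)\ge0$. It tends to $+\infty$ as $y\downarrow0$, because $f$ is not constant on $[-z_0,0]$. It also takes negative values, because $D>0$ and $D(y)\to0$ as $y\to\infty$. This proves (i).

The first claim of (ii) follows from (i). If $x_2\ge0$, then $b$ increases strictly on $(-\infty,x_2]$ and $b_1\ge b_2\ge b_0$. Thus $b[x_j,0]\ge0$ whenever $x_j\neq0$, with strict inequality for $j=n$. At $y=0$, (5) reads
$$\Big(\sum_{x_j\ne0}\alpha_j-2\Big)b'(0)=\sum_{x_j\ne0}\alpha_jb[x_j,0].$$
Assumption 1(ii) now gives $b'(0)>0$. ∎

### 3.2 The critical level

Call $x\in\Omega$ *singular* if $b[x_1,x_2]\le0$, or if $H_x(h)\le0$ for some tangent $h\notin\mathbb Rx$.

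To locate singular points we integrate out a radial variable, as in [2] and [18, section 4.1]. This step is valid for all positive shapes. Let $T=\sum_{j<n}\eta_j$ and $Z_x=\sum_{j<n}x_j\eta_j/T$. The variables $T$, $Z_x$ and $\eta_n$ are independent, so for $x_n=-1$
$$\varphi(x)=\mathbb E\,G(Z_x),\qquad G(s)=\mathbb P[\eta_n\ge sT]. \tag{10}$$
Here $-G'=cg$ with $c>0$, where $g(s)=s^{\alpha_n-1}(1+s)^{-A}$ for $s>0$ and $g(s)=0$ for $s<0$. On $(0,\infty)$, the sign of $g'(s)$ is that of $s_0-s$, where
$$s_0=\frac{\alpha_n-1}{A-\alpha_n+1}.$$

Apply this to the indices $1,2,n$ alone, at $x=(t,t,0,\dots,0,-1)$ with $t>0$. Then $\varphi(x+\varepsilon e_{12})=\mathbb E\,G(t+\varepsilon U)$, where $U$ is bounded, centered and nonzero. Hence
$$\dot\varphi=0,\qquad\operatorname{sign}\ddot\varphi=\operatorname{sign}\Big(t-\frac{\alpha_n-1}{\alpha_1+\alpha_2+1}\Big). \tag{11}$$
In particular singular points exist.

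**Lemma 3 (High levels)** *The function $\varphi$ attains a maximum $p^*<1$ on the set of singular points. The maximum is also attained when $\alpha$ varies in a compact set on which Assumption 1 holds.*

*Proof* Normalize $x\in\Omega$ by $x_n=-1$. We show that $x$ is not singular if $x_1<s_0$.

The function $G$ is concave on $(-\infty,s_0]$. Modulo $\mathbb Rx$, a tangent $h\notin\mathbb Rx$ can be taken with $h_n=0$. Fatou's lemma for the second differences of (10) gives
$$-h^T\nabla^2\varphi(x)h\ge c\,\mathbb E\big[g'(Z_x)Z_h^2\,;\,Z_x>0\big]>0.$$
Next, let $\tau$ be an independent standard exponential variable. Then $D(y)$ is the expectation of the density of $\eta_n$ at the point $TZ_x+y\tau$. Integrating out $T+\tau$ shows that $D(y)$ is a positive multiple of
$$\mathbb E\,g\Big(\frac{TZ_x+y\tau}{T+\tau}\Big),$$
which is nondecreasing for $y\le s_0$. Thus $y^*\ge s_0>x_1$ and $b[x_1,x_2]>0$.

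A singular point therefore has $x_1\ge s_0$. Its level is at most $\mathbb P[s_0\eta_1\le\sum_{j>1}\eta_j]<1$, locally uniformly in $\alpha$. The unit vectors of $C$ whose level lies in a compact subinterval of $(0,1)$ form a compact subset of $\Omega$. Singularity is a closed condition on $(x,\alpha)$, as one sees by taking $h\perp x$ and $|h|=1$. Both claims follow. ∎

From now on $p^*$ denotes this maximum. Call $(x,h)$ a *flat pair* if $x\in\Omega$ has level $p^*$, $h\notin\mathbb Rx$ is tangent, and $H_x(h)=0$.

**Lemma 4 (At and above the critical level)**

(i) *If $p\ge p^*$, then $H_x\ge0$ on tangent vectors and $b[x_1,x_2]\ge0$ at every $x\in\Omega$ of level $p$. Moreover $M(p)$ is convex.*

(ii) *If $x$ has level $p^*$ and $b[x_1,x_2]=0$, then $(x,e_{12})$ is flat. In particular a flat pair exists.*

(iii) *If $(x,h)$ is flat, then $\nabla^2Q(x)h=0$, and $h_j=0$ whenever $x_j=0$.*

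*Proof* (i) Let $\mathbf 1_F$ be the indicator vector of $F$. For small $\delta>0$, the point $x-\delta\mathbf 1_F$ lies in $\Omega$ and has level above $p^*$, so it is not singular. The inequalities follow as $\delta\downarrow0$.

Let $Q_F(x)$ be the $p$-quantile of $\langle x,\eta\rangle/\sum_{j\in F}\eta_j$. It is continuous on $C$, and it solves $\varphi(x-Q_F\mathbf 1_F)=p$ off the line $\mathbb R\mathbf 1_F$. There its Hessian is positive semidefinite, by implicit differentiation and $H\ge0$. The line has codimension at least two, so $Q_F$ is convex on $C$. Finally $M(p)=\{x\in C:Q_F(x)\le0\}$.

(ii) The vector $e_{12}$ is tangent because $b_1=b_2$. It is not in $\mathbb Rx$, since that would force $x_2<0=x_3$. If $x_1=x_2$, use (9).

If $x_1>x_2$, consider the curve $x-\varepsilon e_{12}-q(\varepsilon)\mathbf 1_F$ of level $p^*$, where $q(\varepsilon)=O(\varepsilon^2)$. For small $\varepsilon\ge0$ it lies in $\Omega$, and its first two coordinates remain the largest. By (i), $b_1-b_2\ge0$ along it, with equality at $\varepsilon=0$. By (7), the derivative of $b_1-b_2$ at $0$ is $-H_x(e_{12})$. So $H_x(e_{12})\le0$, and equality holds by (i).

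Every singular point of level $p^*$ thus belongs to a flat pair.

(iii) The first claim holds because $\nabla^2Q(x)$ is positive semidefinite. If $x_j=0$, then $x_2\ge0$, so $b'(0)>0$ by Lemma 2. Also $\dot b(0)=0$, since $b(0)$ does not depend on $x$. Now (7) gives $h_j=0$. ∎

We detect nonconvexity by the following observation, valid for all positive shapes.

> (N) Suppose that $x\in\Omega$ has level $p$, that $h_j=0$ whenever $x_j=0$, and that $\varepsilon\mapsto\varphi(x+\varepsilon h)$ has a strict local minimum at $0$. Then $M(p)$ is not convex.

Indeed, for small $\varepsilon$ and much smaller $\delta>0$, the points $x\pm\varepsilon h+\delta\mathbf 1$ lie in $M(p)$ and their midpoint does not.

**Lemma 5 (Below the critical level)** *If $p<p^*$, then $M(p)$ is not convex.*

*Proof* Take a flat pair $(x,h)$. For $r=1,2$, let $k_r$ be the density of the signed measure $\mathbb E[\langle h,\eta\rangle^r\,;\langle x,\eta\rangle\in du]$. Its Fourier transform is $O(|\hat f|)$, so $k_r$ is $C^1$. Fourier inversion gives (compare [7])
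$$k_1(0)=-\dot\varphi=0,\qquad k_2'(0)=\ddot\varphi=0.$$
Moreover $k_2(0)>0$, because $x^\perp$ contains a point of the open positive orthant that is not orthogonal to $h$.

For $0<s<1/x_1$ put $x_j^s=x_j/(1-sx_j)$ and $h_j^s=h_j/(1-sx_j)$. The law of $(\langle x^s,\eta\rangle,\langle h^s,\eta\rangle)$ is that of $(\langle x,\eta\rangle,\langle h,\eta\rangle)$ tilted by $e^{s\langle x,\eta\rangle}$. Tilting multiplies $k_r(u)$ by a positive constant times $e^{su}$. At $x^s$, the first derivative of $\varphi$ along $h^s$ therefore vanishes, and the second is a positive multiple of $sk_2(0)$.

As $s\uparrow1/x_1$ we have $\varphi(x^s)\to0$. So $\varphi(x^s)=p$ for some $s>0$, and (N) applies. ∎

### 3.3 Flat pairs without zero weights

In this subsection $p=p^*$, and $(x,h)$ is a flat pair such that no coordinate of $x$ vanishes. If $b[x_1,x_2]=0$, we take $h=e_{12}$, as Lemma 4(ii) allows. By Lemma 2 and (9),
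$$\text{either }x_2<y^*,\quad\text{or }x_1=x_2=y^*,\ h=e_{12},\ \dot b\equiv0. \tag{12}$$

The function $Q$ is smooth and convex near $x$. Hence $z\mapsto h^T\nabla^2Q(z)h$ has a local minimum at $x$, and its gradient vanishes there. Together with $\nabla^2Q(x)h=0$ and (6), this gives
$$Q(x+\varepsilon h)=O(\varepsilon^3),\qquad b_j(x+\varepsilon h)=b_j+O(\varepsilon^3)\quad(1\le j\le n). \tag{13}$$
We may therefore freeze the numbers $b_j$ when differentiating (5) twice along $h$. What remains is controlled by an elementary inequality.

**Lemma 6 (Convexity of a reciprocal)** *Let $\Theta(x,y)=c_0/y-\sum_{j\in J}c_j/(x_j-y)$, with constants $c_j$. Suppose that, at a given point, $y\ne0$, $\Theta>0$, and $c_j/(x_j-y)>0$ for all $j\in J$. Then the second derivative of $1/\Theta$ in a direction $(h,k)$ is positive, unless $h_j=kx_j/y$ for all $j\in J$.*

*Proof* The function $1/\Theta$ is homogeneous of degree one, so its Hessian annihilates $(x,y)$. We may thus replace $(h,k)$ by $(\tilde h,0)$, where $\tilde h=h-kx/y$. In this direction,
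$$\ddot\Theta=-2\sum_{j\in J}\frac{c_j\tilde h_j^2}{(x_j-y)^3},\qquad\frac{d^2}{d\varepsilon^2}\frac1\Theta=\frac{2\dot\Theta^2}{\Theta^3}-\frac{\ddot\Theta}{\Theta^2}.\qquad∎$$

**Lemma 7 (Between two weights)** *Let $c<d$ be consecutive points of the set $\{x_0,\dots,x_n\}$, with $d\le x_2$. Put*
$$\Lambda=\big(\dot b^2/b'\big)'-\ddot b,\qquad w(y)=\prod_{j=0}^n|y-x_j|^{\alpha_j}.$$
*Then $w\Lambda$ is strictly increasing on $(c,d)$, and it tends to $0$ at each nonzero endpoint.*

*Proof* By (12), $b$ increases strictly on $(-\infty,x_2]$ and $b'>0$ on $(c,d)$. Since $b_1\ge b_2$, we have $b[x_j,y]>0$ for all $j\ge1$ and $y\in(c,d)$. With the numbers $b_j$ frozen, set
$$\Theta(x,y,\beta)=-\sum_{j=0}^n\alpha_j\frac{b_j-\beta}{x_j-y}.$$
Then (5) reads $b'(y)=\Theta(x,y,b(y))$, whence $b''=\Theta_y+\Theta_\beta b'$.

Define $Y(\varepsilon,y)$ near $y$ by $b(x+\varepsilon h;Y)=b(y)$. Differentiation in $\varepsilon$ gives $\dot Y=-\dot b/b'$ and $b'\ddot Y=\Lambda$. Differentiation in $y$, together with (5) and (13), gives
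$$\partial_yY=\frac{b'(y)}{\Theta(x+\varepsilon h,Y,b(y))}+O(\varepsilon^3).$$
Taking two derivatives in $\varepsilon$, we obtain
$$\ddot Y'=b'\sigma-\Theta_y\ddot Y/b',$$
where $\sigma$ is the second derivative of $1/\Theta(\cdot,\cdot,b(y))$ in the direction $(h,\dot Y)$. Since $h\notin\mathbb Rx$, Lemma 6 gives $\sigma>0$. Consequently
$$\Lambda'=b''\ddot Y+b'\ddot Y'=\Theta_\beta\Lambda+(b')^2\sigma.$$
As $\Theta_\beta=-w'/w$, we conclude that $(w\Lambda)'=w(b')^2\sigma>0$.

At a nonzero endpoint $w$ tends to $0$. There $\Lambda$ stays bounded, because by (12) either $b'>0$ at that point or $\dot b\equiv0$. ∎

**Lemma 8 (Three weights)** *We have $n=3$ and $x_1\ge x_2>0>x_3$.*

*Proof* It suffices to show that $x_j$ and $x_{j+1}$ have opposite signs whenever $2\le j<n$. Suppose they have the same sign. If $x_{j+1}<x_j$, Lemma 7 yields a strictly increasing function that vanishes at both ends of $(x_{j+1},x_j)$, which is absurd. Hence $x_j=x_{j+1}=:c$.

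*Case $c=y^*$.* By (12), $x_1=x_2=x_3=c$, $h=e_{12}$ and $\dot b\equiv0$. Then (13) gives
$$\ddot b(c)+b''(c)h_l^2=0\quad\text{whenever }x_l=c. \tag{14}$$
This is impossible, because $b''(c)<0$ and $h_1\ne0=h_3$.

*Case $c<y^*$.* Let $K=\{l:x_l=c\}$. By (7) and $b'(c)>0$, the vector $h$ takes a single value $k$ on $K$.

We have $b[x_l,c]>0$ for every $l\ge1$ outside $K$. Indeed, the only other possibility is $x_1>x_2=x_3=c$ with $b_1=b_2$. But then $h=e_{12}$, which is not constant on $K$.

Put $B(\varepsilon)=b'(x+\varepsilon h;c+\varepsilon k)$. By (5) and (13), with $h_0=0$,
$$\Big(1+\sum_{l\in K}\alpha_l\Big)B(\varepsilon)=-\sum_{0\le l\le n,\ l\notin K}\alpha_l\,\frac{b_l-b(c)}{x_l-c+\varepsilon(h_l-k)}+O(\varepsilon^3).$$
Since $h\notin\mathbb Rx$, Lemma 6 shows that $1/B$ has a positive second derivative at $0$. In other words,
$$B\ddot B<2\dot B^2. \tag{15}$$

Now let $e=e_{j,j+1}$ and $\kappa=\alpha_j^{-1}+\alpha_{j+1}^{-1}$. At $x+\varepsilon h$, the first derivative of $Q$ along $e$ vanishes. By (9) and (13), the second is $\kappa B(\varepsilon)+O(\varepsilon^3)$. For real $\zeta$ and small $s$, the function
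$$\varepsilon\mapsto Q\big(x+\varepsilon h+s(1+\zeta\varepsilon)e\big)$$
is convex near $0$, being the restriction of $Q$ to a line. Expanding in $s$, its second derivative at $0$ is
$$\tfrac12\kappa s^2\big(2\zeta^2B+4\zeta\dot B+\ddot B\big)+O(s^3).$$
The choice $\zeta=-\dot B/B$ gives $B\ddot B\ge2\dot B^2$, contradicting (15). ∎

### 3.4 Proofs of the theorems

*Proof (of Theorem 1)* (i) Say $n\in F$ and $\alpha_n\le1$. By (11), observation (N) applies at $(t,t,0,\dots,0,-1)$ for every $t>0$. The levels of these points fill $(0,1)$.

(ii) By Lemmas 4 and 5, $p^*$ is the convexity threshold. The statement on the Hessian holds by the definition of $p^*$. The feasible set of a subvector is a section of $M(p)$, so $p^*\ge p^*_I$ for every $I$.

Conversely, let $n\ge4$ and take a flat pair. By Lemma 8 some $x_j$ vanishes, and then $h_j=0$ by Lemma 4(iii). Deleting this coordinate gives a singular point of the same level for $n-1$ variables. Induction on $n$ yields $p^*\le\max_Ip^*_I$. ∎

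*Proof (of Theorem 2)* For the shapes $(a',a',a)$, the point $(t,t,-1)$ with $t=(a-1)/(2a'+1)$ is singular by (11), and its level is $\pi(a,a')$. It remains to prove the upper bound. By Theorem 1 we may take $n=3$.

For $n=3$, a flat pair has no zero weight. Otherwise $h$ would be tangent and supported on the same two coordinates as $x$, hence a multiple of $x$. By Lemma 8, a flat pair has exactly one negative weight. So it is enough to treat $F=\{3\}$, with $\alpha$ in a box $[a',L]^2\times[a,L]$.

Using Lemma 3, choose $\alpha$ in this box with the largest threshold, and call that threshold $p$. Take a flat pair as in section 3.3, with $x_1\ge x_2>0$ and $x_3=-1$.

*Step 1: $\alpha_2=a'$ and $\alpha_3=a$.* Let $j\in\{2,3\}$. By (3) and (13),
$$\frac{\partial Q}{\partial\alpha_j}(x+\varepsilon h)=\int_0^{x_j+\varepsilon h_j}b(x+\varepsilon h;y)\,dy+O(\varepsilon^3).$$
Therefore
$$\frac{\partial}{\partial\alpha_j}\,h^T\nabla^2Q(x)h=\int_0^{x_j}\ddot b\,dy+2\dot b(x_j)h_j+b'(x_j)h_j^2=-\int_0^{x_j}\Lambda\,dy.$$
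If $x_j<y^*$, the last equality uses $h_j=-\dot b(x_j)/b'(x_j)$, $\dot b(0)=0$ and $b'(0)>0$. If $x_j=y^*$, it uses $\dot b\equ0$ and $b'(x_j)=0$.

By Lemma 7, $\Lambda<0$ on $(0,x_2)$ and $\Lambda>0$ on $(x_3,0)$. The derivative above is thus positive for both values of $j$, and a small decrease of $\alpha_j$ makes $h^T\nabla^2Q(x)h$ negative. By Lemma 4(i) and the maximality of $p$, such a decrease must leave the box. This proves the claim.

*Step 2: $x_1=x_2$.* Suppose that $x_1>x_2$. Writing $h_j=x_ju_j$ and using the last identity of (4) at $y=x_j$, formula (8) becomes
$$H_x(h)=-\sum_j\alpha_jx_jb_ju_j^2-\sum_{j<k}\alpha_j\alpha_kx_jx_k\,b[x_j,x_k](u_j-u_k)^2.$$
Along the curve of level $p$ in the plane $x_3=-1$, define for $j=1,2$
$$\rho_j=\frac{\alpha_3}{\alpha_j},\qquad\gamma_j=\frac{b_3}{b_j},\qquad m_j=\frac{x_j}{\rho_j\gamma_j},\qquad z_j=1+x_j.$$
By (4), $m_1+m_2=1$. The tangent to the curve corresponds to $u=(1/m_1,-1/m_2,0)$. For this vector, $H=\alpha_3^2b_3\Psi/(m_1m_2)$, where
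$$\Psi=\frac{m_2(1-\gamma_1)}{z_1}+\frac{m_1(1-\gamma_2)}{z_2}-\frac{\gamma_2-\gamma_1}{z_1-z_2}-\frac1{\alpha_3}.$$

At $x$, this tangent equals the flat direction up to scaling and a multiple of $x$. So the $b_j$ are stationary there, and $\Psi$ attains its minimum value $0$. The derivative $\dot\Psi$ along the curve must therefore vanish. On the other hand $\dot m_1=1$, $\dot m_2=-1$, $\dot z_1=\rho_1\gamma_1$ and $\dot z_2=-\rho_2\gamma_2$, which gives
$$\dot\Psi=-\frac{(1-\gamma_1)(1+\rho_1\gamma_1)}{z_1^2}+\frac{(1-\gamma_2)(1+\rho_2\gamma_2)}{z_2^2}+\frac{(\gamma_2-\gamma_1)(\rho_1\gamma_1+\rho_2\gamma_2)}{(z_1-z_2)^2}.$$
We have $0<\gamma_1\le\gamma_2<1$ and $z_1>z_2>0$. By Step 1, $\rho_2\ge\max(1,\rho_1)$. Replacing the last two denominators by $z_1^2$, we get
$$z_1^2\,\dot\Psi>(\rho_2-1)(\gamma_2-\gamma_1)+(\rho_2-\rho_1)\gamma_1(1-\gamma_2)\ge0,$$
a contradiction.

*Step 3: conclusion.* If $x_1=x_2<y^*$, then (7) gives $h_1=h_2$, and tangency forces $h\in\mathbb Rx$. Hence $x_1=x_2=y^*$ and $h=e_{12}$. The computation (14) gives $h_1^2=h_2^2$, so $\alpha_1=\alpha_2=a'$. By (11), $x_1=(a-1)/(2a'+1)$, and therefore $p=\pi(a,a')$. ∎

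## 4 Examples and extensions

We now return to the chi-squared example, pass to matrices, and finish with Dirichlet posteriors.

### 4.1 Chi-squared example

**Corollary 1** *Let $\eta$ have independent gamma components, with arbitrary scales and with shapes at least $a>1$. For $p\ge\pi(a)$, the set of all $(x,q)\in\mathbb R^{n+1}$ satisfying (1) is convex. If three shapes equal $a$, it is nonconvex for every $p<\pi(a)$.*

*Proof* The scales can be absorbed into $x$. Let $V_L$ be an independent gamma variable with shape $L\ge a$ and mean $1$. By Theorem 2, the set
$$\{(x,q):\mathbb P[\langle x,\eta\rangle-qV_L\le0]\ge p\}$$
is convex. So the $p$-quantile of $\langle x,\eta\rangle/V_L$ is convex in $x$. As $L\to\infty$, it converges pointwise to the $p$-quantile of $\langle x,\eta\rangle$, whose epigraph is the set in question. For the last claim, take the section $q=0$. ∎

Equivalently, value-at-risk at level $p\ge\pi(a)$ is subadditive on the whole linear span of the $\eta_j$, short positions included. The convexity statement passes to every linear image of $\eta$, and so to dependent coefficients built from common gamma factors.

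For $n\ge3$ independent chi-squared coefficients, (1) is convex for $p\ge626/729$ if each has at least three degrees of freedom. If one has fewer, it is convex at no level, by Theorem 1(i).

### 4.2 Wishart matrices and quadratic forms

Let $\xi_1,\dots,\xi_N$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^m$, with $m\ge3$ and $\Sigma$ positive definite. Put $S=\sum_k\xi_k\xi_k^T$.

**Corollary 2** *The set of pairs $(X,q)$, with $X$ an arbitrary symmetric matrix, such that $\mathbb P[\operatorname{tr}(XS)\le q]\ge p$, is convex if and only if $N\ge3$ and $p\ge\pi(N/2)$. The same holds with $\operatorname{tr}(XS)$ replaced by the ratio $\operatorname{tr}(XS)/\operatorname{tr}(\Sigma^{-1}S)$.*

*Proof* Let $\lambda$ be the vector of eigenvalues of $\Sigma^{1/2}X\Sigma^{1/2}$. The two variables are distributed as $2\langle\lambda,\eta\rangle$ and $\langle\lambda,\omega\rangle$, with all shapes equal to $N/2$. Under the stated conditions, their quantiles are symmetric convex functions of $\lambda$, by Corollary 1 and Theorem 2. A symmetric convex function of the eigenvalues is a convex function of the matrix [5].

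Conversely, the section on which $q=0$ and $\Sigma^{1/2}X\Sigma^{1/2}$ is diagonal is $M(p)$, to which Theorems 1 and 2 apply. ∎

For $N=1$, the sign-restricted form of Theorem 2 can be used instead. Let $\xi=\xi_1/\sqrt V$, where $V$ is independent of $\xi_1$ and is a finite positive combination of independent gamma variables with shapes at least $a>3/2$. This class of elliptical vectors contains the Student laws with more than three degrees of freedom. Take the components of $V$ as the free indices. The same argument shows that $\mathbb P[\xi^TX\xi\le q]\ge p$ is convex in $(X,q)$ over positive semidefinite $X$ whenever $p\ge\pi(a,1/2)$.

### 4.3 Dirichlet posteriors

Let $\omega$ be a Dirichlet posterior for the probabilities of $n\ge3$ outcomes, and take $C=\mathbb R^n$. Call a nonempty compact convex subset $\mathcal U$ of the simplex *safe* if, for all $x$,
$$\max_{u\in\mathcal U}\langle x,u\rangle\le0\quad\Longrightarrow\quad\varphi(x)\ge p.$$
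Gupta [8] related the existence of a smallest such ambiguity set to the convexity of the posterior quantile. Because this convexity can fail, he constructed near-optimal sets. Theorem 1 tells when an optimal set exists.

**Corollary 3** *A smallest safe set exists if and only if $\min_j\alpha_j>1$ and $p\ge p^*$. In that case, its robust constraint is equivalent to the probability constraint.*

*Proof* Since $Q(x+c\mathbf 1)=Q(x)+c$, a set is safe exactly when its support function dominates $Q$. For the same reason, $Q$ is convex exactly when $M(p)$ is.

If $Q$ is convex, then it is sublinear and at most $\max_jx_j$. It is therefore the support function of a subset of the simplex, which is the smallest safe set.

Conversely, for each $x$, the part of the simplex where $\langle x,u\rangle\le Q(x)$ has probability at least $p$, so it is safe. A smallest safe set must then have support function $Q$, and $Q$ is convex. Now apply Theorem 1. ∎

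This set is the floating body of the Dirichlet law in the sense of Dupin [14]. With the Jeffreys prior $\mathrm{Dir}(\frac12,\dots,\frac12)$, it exists for all $p\ge626/729$ as soon as every outcome has been observed once, however many outcomes there are. While some outcome is unobserved, it exists at no level.

Finally, second-order methods for this constraint need no integration beyond that for the gradient. Suppose that all shapes exceed $1$ and that $Q(x),x_1,\dots,x_n$ are distinct. Put $x_0=Q(x)$, $h_0=\langle\nabla Q(x),h\rangle$ and $b_j=\partial_jQ(x)/\alpha_j$ for $j\ge1$, with $\alpha_0$ and $b_0$ as before. Substituting (5) into (8) gives, for every $h$,
$$h^T\nabla^2Q(x)h=-\sum_{0\le j<k\le n}\alpha_j\alpha_k\,\frac{b_j-b_k}{x_j-x_k}\,(h_j-h_k)^2.$$
For $p>p^*$, this form is positive semidefinite and its kernel is spanned by $x$ and $\mathbf 1$.

## References

1. S. G. Bobkov. Convex bodies and norms associated to convex measures. *Probab. Theory Related Fields* 147 (2010).
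2. M. E. Bock, P. Diaconis, F. W. Huffer, M. D. Perlman. Inequalities for linear combinations of gamma random variables. *Canad. J. Statist.* 15 (1987).
3. L. A. Caffarelli, A. Friedman. Convexity of solutions of semilinear elliptic equations. *Duke Math. J.* 52 (1985).
4. B. C. Carlson. *Special Functions of Applied Mathematics*. Academic Press, 1977.
5. C. Davis. All convex invariant functions of hermitian matrices. *Arch. Math.* 8 (1957).
6. F. Gach, S. Hochgerner. On the asymptotic shape of quantile surfaces. arXiv:2609.31345.
7. C. Gouriéroux, J.-P. Laurent, O. Scaillet. Sensitivity analysis of values at risk. *J. Empirical Finance* 7 (2000).
8. V. Gupta. Near-optimal Bayesian ambiguity sets for distributionally robust optimization. *Management Sci.* 65 (2019).
9. R. Henrion, C. Strugarek. Convexity of chance constraints with independent random variables. *Comput. Optim. Appl.* 41 (2008).
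10. S. Kataoka. A stochastic programming model. *Econometrica* 31 (1963).
11. C. M. Lagoa, X. Li, M. Sznaier. Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM J. Optim.* 15 (2005).
12. Y. Laguel, W. van Ackooij, J. Malick, G. Matiussi Ramalho. On the convexity of level-sets of probability functions. arXiv:2102.04052.
13. M. Meyer, S. Reisner. A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geom. Dedicata* 37 (1991).
14. S. Nagy, C. Schütt, E. M. Werner. Halfspace depth and floating body. *Stat. Surv.* 13 (2019).
15. A. Prékopa. *Stochastic Programming*. Kluwer, 1995.
16. F. Roosta-Khorasani, G. J. Székely. Schur properties of convolutions of gamma random variables. arXiv:1601.04731.
17. G. J. Székely, N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126 (2003).
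18. W. van Ackooij, J. Malick. Second-order differentiability of probability functions. *Optim. Lett.* 11 (2017).
19. W. van Ackooij, J. Malick. Eventual convexity of probability constraints with elliptical distributions. *Math. Program.* 175 (2019).
20. M. Yamazato. Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.* 6 (1978).
21. H. Zhang, A. Lisser. Convexity of chance constraints for elliptical and skewed distributions with copula structures dependent on decision variables. arXiv:2503.24153.
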